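# Unavoidable Degeneracy in Affine Families of Linear-Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear-quadratic optimization problems with $n$ variables and $q<n$ constraints. Generic one-parameter families of such problems have no degenerate critical points. We ask for how many parameters this remains true on at least some open set of affine families. We determine this number to within one, and exactly if $n\ge16q$. Without constraints it is the Radon–Hurwitz number $\rho(\lceil n/2\rceil)$.

For equality constraints and fixed $c\le n-q$, we also study how many parameters force a $c$-dimensional set of critical pairs. If $n+q$ is $2^\nu$ times an odd number that is large enough in terms of $\nu$ and $c$, the answer is $(2\lceil c/4\rceil+o(1))\nu$ as $\nu\to\infty$. The lower bound comes from a construction of linear spaces of matrices of bounded corank.

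**Keywords:** parametric quadratic optimization, generalized critical points, Radon–Hurwitz numbers, spaces of matrices

**AMS subject classification:** 90C31, 90C20, 15A30, 55N15

## 1. Introduction

A feasible point of an optimization problem in $\mathbb R^n$ is a *generalized critical point* (g.c. point) if the gradients of the objective and of the active constraints are linearly dependent there. We call it *degenerate* if one of the following conditions fails:

1. the gradients of the active constraints are independent (LICQ);
2. the Hessian of the Lagrange function is nonsingular on their orthogonal complement (ND).

Jongen, Jonker and Twilt [14] found five types of g.c. points in generic one-parameter families. Types 3 and 4 are the degenerate points with at most $n$ active constraints. By the Theorem of the Three Types of Jonker, Still and Twilt [15], these two types are generically absent if the objective is quadratic and the constraints are affine. Those authors propose several parameters as the next step.

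With two parameters, degenerate points can no longer be removed by perturbation, as $\frac12t_1x^2+t_2x$ shows. A well chosen family might still avoid them. We consider families that are affine in $t\in\mathbb R^k$, and require that they avoid degenerate points for all $t$, even after small changes of their coefficients. Theorem 3.1 gives the largest possible $k$ to within one when there are fewer constraints than variables, and exactly when there are few constraints. Beyond this number, almost every affine family contains a degenerate problem. Theorem 3.2 treats higher degeneracy under equality constraints.

The closest earlier work concerns linear spaces of matrices. Adams, Lax and Phillips [2] determined the largest spaces of nonsingular symmetric matrices. Lax [16] and Friedland, Robbin and Sylvester [11] treated double eigenvalues, and Berger and Friedland [6] rectangular matrices of full rank. Theorem 3.1 is a counterpart of these results for the bordered matrices of [15].

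Less is known if a bounded corank is allowed. Falikman, Friedland and Loewy [8] and Friedland and Libgober [10] obtained bounds from parity arguments. Causin [7] showed, for real and Hermitian matrices of even order $N$, that allowing corank one still limits the dimension to $2\nu(N)+2$, where $\nu$ is the 2-adic valuation. Friedland and Krattenthaler [9] suggested that the valuation of the degree of the determinantal variety should matter in general.

For fixed corank and large $\nu(N)$, the constructions known to us give dimension $2\nu(N)+O(1)$. Theorem 3.3 shows that for symmetric matrices of corank less than $c$, the true coefficient of $\nu(N)$ is $2\lceil c/4\rceil$, provided the odd part of $N$ is large enough.

Section 2 fixes the notation, section 3 states the results, and section 4 contains examples. The proofs are in section 5.

## 2. Generalities

Throughout, $q=m+s<n$ and $N=n+q$. A problem is a quadruple $Q=(A,a,D,d)$, with $A$ symmetric and $D$ a $(q,n)$-matrix:

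$$\min\ \tfrac12x^TAx+a^Tx\quad\text{subject to}\quad (Dx+d)_i=0\ \ (i\le m),\qquad g_j(x):=(Dx+d)_{m+j}\le0\ \ (j\in J),$$

where $J=\{1,\dots,s\}$. For $J_0\subset J$, let $D_{J_0},d_{J_0}$ consist of the rows belonging to the equalities and to $J_0$. Put

$$M_{J_0}=\begin{bmatrix}A&D_{J_0}^T\\ D_{J_0}&0\end{bmatrix},\qquad e_{J_0}=\begin{bmatrix}a\\ d_{J_0}\end{bmatrix},\qquad \overline M_{J_0}=[\,M_{J_0}\ \ e_{J_0}\,].$$

The index is omitted if $J_0=J$. The *corank* of a matrix is its number of rows minus its rank. Under LICQ, a g.c. point with active set $J_0$ satisfies

$$M_{J_0}\begin{bmatrix}x\\ \eta\end{bmatrix}+e_{J_0}=0\tag{1}$$

for some $\eta$. A g.c. point is degenerate exactly if $M_{J_0}$ is singular (cf. [15, section 2]). In that case

$$\operatorname{corank}\overline M_{J_0}\ge1.\tag{2}$$

Indeed, this follows from (1) if LICQ holds, and from feasibility otherwise.

A problem is *degenerate* if it has a degenerate g.c. point. For $s=0$, its *defect* is the dimension of the set of critical pairs $(x,\eta)$ solving (1). Defect at least $c$ implies $\operatorname{corank}\overline M\ge c$.

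**Definition 2.1.** An affine family $Q_0+t_1Q_1+\dots+t_kQ_k$, $t\in\mathbb R^k$, *stably avoids* a set $Z$ of problems if no family with coefficients sufficiently close to $(Q_0,\dots,Q_k)$ meets $Z$.

We denote by $\kappa(n,m,s)$ the largest $k$ for which some family stably avoids the degenerate problems. For $s=0$, we denote by $\kappa_c(n,m)$ the corresponding number for the problems of defect at least $c$.

Put $Q(\tau)=\sum_{i=0}^k\tau_iQ_i$ and $S^k_+=\{\tau\in S^k\mid\tau_0\ge0\}$.

**Lemma 2.1.** Let $Z$ be invariant under multiplication by positive numbers. A family stably avoids $Z$ if and only if $Q(S^k_+)$ misses the closure of $Z$.

*Proof.* Sufficiency follows from compactness. Conversely, let $Q(\tau)$, $\tau\in S^k_+$, lie in the closure. Choose $\tau'\in S^k$ near $\tau$ with $\tau_0'>0$, and $Q'\in Z$ near $Q(\tau)$. The family with coefficients $Q_i+\tau_i'(Q'-Q(\tau'))$ contains $Q'/\tau_0'$. □

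In particular, stable avoidance is preserved when a parameter is dropped. Above the thresholds of definition 2.1, the families meeting $Z$ form a dense semialgebraic set. This set therefore contains an open set of full measure.

Finally, if $\nu(r)=4i+j$ with $0\le j\le3$, the Radon–Hurwitz number is $\rho(r)=8i+2^j$.

## 3. Results

**Theorem 3.1.** Let $m+s<n$, and put

$$\kappa^*=\begin{cases}\rho(\lceil N/2\rceil)&\text{if }s=0,\\ \rho(N/2)&\text{if }s=1\text{ and }N\text{ is even},\\ 2&\text{if }s\ge2\text{ and }4\mid N,\\ 1&\text{otherwise.}\end{cases}$$

Then $\max\{1,\kappa^*-1\}\le\kappa(n,m,s)\le\kappa^*$. If $n\ge16(m+s)$, then $\kappa(n,m,s)=\kappa^*$.

Whenever $\kappa^*=1$, the conclusion of [15] is thus reversed by a second parameter: almost every affine two-parameter family has a degenerate g.c. point.

For $1\le c\le N$ define

$$w_c(N)=\sum_{l=0}^{c-1}\Big\lceil\frac{c-l}4\Big\rceil\,\nu\big((N-l)(N+1+l)\big),\qquad u_c(N)=\sum_{|l|<c}\Big\lceil\frac{c-|l|}4\Big\rceil\,\nu(N-l).$$

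**Theorem 3.2.** Fix $c\ge1$ and $0<\varepsilon<1$. There are a constant $C$ and a function $N_0$ such that, for $s=0$ and $n-m\ge c$:

(a) $\kappa_c(n,m)\le2w_c(N)+C$;

(b) $\kappa_c(n,m)\ge k$ whenever $1\le k\le(2-\varepsilon)w_c(N)-C$ and $N\ge N_0(k)$.

Let $\Delta_c(N)$ be the largest dimension of a linear space of real symmetric $(N,N)$-matrices whose nonzero elements have corank less than $c$.

**Theorem 3.3.** For $N\ge c$, assertions (a) and (b) also hold with $\Delta_c(N)$ and $u_c(N)$ in place of $\kappa_c(n,m)$ and $w_c(N)$.

**Interpretation.** Let $\nu(N)\to\infty$, with the odd part of $N$ growing fast enough. Then both $\kappa_c$ and $\Delta_c$ equal $(2\lceil c/4\rceil+o(1))\nu(N)$. For $c\le4$ this is the Radon–Hurwitz rate, and at $c=5$ it doubles. For $c\equiv0,3\pmod4$ it is asymptotic to the valuation of the degree $\delta(N,c)$ in (3) below, in line with the suggestion in [9].

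We give no estimate for $N_0$. In particular, (b) need not apply when $N$ is a power of two. We do not treat $q\ge n$.

## 4. Examples

**Example 1.** Without constraints, the values of $\kappa$ for $n=1,\dots,16$ are

$$1,1,2,2,1,1,4,4,1,1,2,2,1,1,8,8.$$

For $n=3$ an extremal family is

$$\tfrac12(x_1^2+x_2^2-x_3^2)+t_1(x_1x_3+x_2)+t_2(x_2x_3-x_1).$$

Indeed,

$$\overline M(\tau)=\begin{bmatrix}\tau_0&0&\tau_1&-\tau_2\\0&\tau_0&\tau_2&\tau_1\\ \tau_1&\tau_2&-\tau_0&0\end{bmatrix}$$

has orthonormal rows on $S^2$. For $n=2,5,6$, no two-parameter family stably avoids degeneracy.

**Example 2.** The value $\kappa^*-1$ does occur. Take $(n,m,s)=(4,3,0)$, so that $\kappa^*=4$, and let $k=4$. For $\eta\in\mathbb R^3$, the map $\tau\mapsto\eta^T[D(\tau)\ d(\tau)]$ is an endomorphism of $\mathbb R^5$. Its determinant is odd in $\eta$, and so vanishes for some $\eta\neq0$. Hence $\overline M(\tau)$ loses rank somewhere on $S^4_+$. Lemmas 2.1 and 5.1, together with theorem 3.1, give $\kappa(4,3,0)=3$.

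## 5. Proofs

We use basic K-theory [4] and the following known facts.

**(F1)** (Hurwitz–Radon; see [2].) There is a linear family $B(t)$ of real $(r,r)$-matrices, $t\in\mathbb R^{\rho(r)}$, with $B^TB=|t|^2I$. Hence

$$P(\tau)=\begin{bmatrix}\tau_0I&B(t)\\B(t)^T&-\tau_0I\end{bmatrix},\qquad\tau=(\tau_0,t),$$

is a *Clifford system*, that is, a linear family of symmetric matrices with $P(\tau)^2=|\tau|^2I$.

**(F2)** (Adams [1].) Let $L$ be the tautological line bundle on $\mathbb RP^k$. Then $r(L-1)=0$ in $KO(\mathbb RP^k)$ if and only if $k<\rho(r)$. The group $\widetilde K(\mathbb RP^k)$ is cyclic of order $2^{\lfloor k/2\rfloor}$. It is generated by $\xi=L_{\mathbb C}-1$, and $\xi^2=-2\xi$.

**(F3)** (Harris–Tu [13]; see also [9].) The complex symmetric $(h,h)$-matrices of corank at least $b$ form a variety of degree

$$\delta(h,b)=\prod_{j=0}^{b-1}\frac{\binom{h+j}{b-j}}{\binom{2j+1}{j}}=\text{const}(b)\prod_{|i|<b}(h-i)^{\lceil(b-|i|)/2\rceil}.\tag{3}$$

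**Lemma 5.1.** Let $s=0$, $c\le n-q$ and $\operatorname{corank}\overline M\ge c$. Then $Q$ is a limit of problems of defect $c$. A problem of defect $1$ has a line of degenerate g.c. points.

*Proof.* Choose a $c$-dimensional space $V\subset\ker M\cap e^\perp$. Let $V_0=\{\eta\mid(0,\eta)\in V\}$, and let $X$ be the projection of $V$ to $\mathbb R^n$. Since $c\le n-q$, there is a $(q,n)$-matrix $D'$ with $D'X=0$ and $\ker D'^T=V_0$.

Choose a symmetric $A'$ that satisfies $A'x=-D'^T\eta$ for $(x,\eta)\in V$ and is positive definite on a complement of $X$ in $\ker D'$. This is possible because the prescribed values vanish on $X\times\ker D'$. The resulting matrix $M'$ has kernel $V$, and so has $M+\epsilon M'$ for small $\epsilon\ne0$. As $e\perp V$, the perturbed problem has defect $c$.

For defect $1$, either the solutions of (1) project onto a line, or LICQ fails on the whole feasible set. That set is an affine space of positive dimension. □

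**Lemma 5.2.** Let $M(\tau)$ be a symmetric $(N,N)$-matrix and $e(\tau)$ a vector, both linear in $\tau$. If $[M\ e]$ has rank $N$ on $S^k$, then $k\le\rho(\lceil N/2\rceil)$.

*Proof.* We may assume $k\ge2$. As in [2], we adjoin seven variables. Let $\Gamma(\sigma)$, $\sigma\in\mathbb R^7$, be a linear family of skew $(8,8)$-matrices with $\Gamma(\sigma)^2=-|\sigma|^2I$. For $(\tau,\sigma)\in S^{k+7}$ put

$$T=[\,M\otimes I-I\otimes\Gamma(\sigma)\quad e\otimes I\,].$$

For $\sigma\ne0$, let $i$ act on $\mathbb R^8$ as $\Gamma(\sigma)/|\sigma|$. The first block then acts as $M-i|\sigma|$ and is invertible. For $\sigma=0$, the matrix $T$ is onto by assumption. Since $T$ is odd, its kernel is a bundle $\mathcal K$ on $\mathbb RP^{k+7}$ for which $\mathcal K\oplus8NL$ is trivial. We show that $\mathcal K$ is trivial or isomorphic to $8L$.

Consider

$$\varphi=\frac{e^T\operatorname{adj}(M-i|\sigma|)\,e}{\det(M-i|\sigma|)}.$$

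If the denominator vanishes, then $\sigma=0$ and $\ker M$ is a line not orthogonal to $e$, so the numerator is nonzero. Hence $\varphi$ is a continuous map into the closed upper half-plane together with $\infty$. Its Cayley transform $\zeta=(\varphi-i)/(\varphi+i)$ satisfies

$$|\zeta|\le1,\qquad|\zeta(\tau,0)|=1,\qquad\zeta(-\tau,-\sigma)=\overline{\zeta(\tau,\sigma)}.\tag{4}$$

The map $(x,y)\mapsto(y,p)$, with $p=-(e^T\otimes I)x$, identifies $\ker T$ with

$$\{(y,p)\in\mathbb R^8\times\mathbb R^8\mid(1-\zeta)p=i(1+\zeta)y\}.\tag{5}$$

For $|\zeta|=1$ this space does not depend on the complex structure. Therefore (5) defines a subbundle of $\mathbb R^8\oplus8L$ for *every* continuous $\zeta$ satisfying (4). Homotopies respecting (4) preserve its isomorphism class.

Since $k\ge2$, we can write $\zeta(\tau,0)=\exp(i\theta(\tau))$, where $\theta$ is continuous and $\theta(\tau)+\theta(-\tau)=2\pi j$ for an integer $j$. Put

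$$\Theta(\tau,\sigma)=\pi j+|\tau|\big(\theta(\tau/|\tau|)-\pi j\big).$$

Deform $\zeta$ linearly to $\exp(i\Theta)$, and then deform $\Theta$ linearly to $\pi j$. Both homotopies respect (4). They end at $\zeta=\pm1$, where (5) is $8L$ or trivial.

So $8N$ or $8N+8$ annihilates $L-1$. By (F2),

$$k+8\le\max\{\rho(8N),\rho(8N+8)\}=\rho(\lceil N/2\rceil)+8.\qquad\square$$

**Proof of theorem 3.1.**

*Upper bound.* Let a family stably avoid degeneracy. Suppose that $\overline M_{J_0}(\tau)$ has positive corank, where $\tau\in S^k$ and $|J\setminus J_0|\le1$. We may take $\tau_0\ge0$.

Apply lemma 5.1, treating the constraints in $J_0$ as equalities and omitting the others. This gives nearby problems with a line of degenerate g.c. points. Perturb the omitted constraint, if there is one, so that it is nonconstant on this line. It is then negative at some point of the line, which contradicts lemma 2.1.

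Hence lemma 5.2 gives $k\le\rho(\lceil N/2\rceil)$. For $s\ge1$ it also gives $k\le\rho(\lceil(N-1)/2\rceil)$. This proves $k\le\kappa^*$, except when $s\ge2$ and $4\mid N$.

In that case suppose $k\ge3$, and take $J_0=J\setminus\{1,2\}$. Since $\rho((N-2)/2)=1$, lemma 5.2 yields a point $\tau$ on the equator $\tau_0=0$ where $\overline M_{J_0}$ loses rank. Perturb as before, making $g_1,g_2$ nonconstant on the line, with different zeros. They then have the same strict sign at some point of the line. So the perturbed problem or its negative is degenerate. Thus $Q(\tau)$ or $Q(-\tau)$ is a limit of degenerate problems. Both $\pm\tau$ lie in $S^k_+$, a contradiction.

*The bound $\kappa\ge1$.* Let $M_{J_0}$ have order $n+q_0$. Prescribing a left null vector $(x,\eta)$ of $\overline M_{J_0}$ imposes $n+q_0+1$ independent conditions if $x\ne0$, and $n+1$ conditions if $x=0$. Up to scale, these vectors depend on $n+q_0-1$ and $q_0-1$ parameters, respectively. So (2) defines a closed cone of codimension at least two, which a generic circle $Q(S^1)$ misses.

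*Constructions for $s\le1$.* Assume that $N$ is even if $s=1$, and put $r=\lceil N/2\rceil$. Suppose that $P(\tau)$ is a linear family of symmetric forms on $\mathbb R^{2r}$, nonsingular on $S^k$, with a common isotropic subspace $W$ of dimension $q$. Choose a basis whose vectors numbered $n+1,\dots,N$ span $W$.

For odd $N$, let $\overline M$ consist of the first $N$ rows of $P$. For even $N$, let $M=P$ and let $e$ be its last column. If $s=1$, then $\overline M_\emptyset$ consists of the first $N-1$ rows of $P$. In all cases (2) never holds, so $\kappa\ge k$.

Setting $\tau_0=0$ in (F1) gives such a family with $k=\rho(r)-1$, because $r\ge q$.

Now let $n\ge16q$. We need a Clifford system of order $2r$ in $\rho(r)+1$ variables with an isotropic subspace of dimension at least $q$. For $q=0$ use (F1). Otherwise $r>8q\ge8$. Write $r=2^\alpha o$ with $o$ odd.

If $\alpha\le3$, then $o\ge3$. Let $P'$ be the system (F1) of order $2^{\alpha+1}$. Take the direct sum of $P'$ and $(o-1)/2$ copies of $P'\oplus(-P')$. The diagonals in these copies span an isotropic space of dimension at least $2r/3$.

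If $\alpha\ge4$, let $P'$ be the system (F1) of order $r/8$. Let $S_0,\dots,S_8$ be the anticommuting coefficient matrices of the system of order $16$. Then

$$P'(\tau)\otimes S_0+I\otimes\sum_{j=1}^8\sigma_jS_j$$

is a Clifford system in $\rho(r)+1$ variables. Choose unit vectors $u,u'$ with $S_8u=u$, $S_8u'=-u'$ and $u'\perp S_0u$, and a skew orthogonal matrix $R$ of order $r/8$. Consider the vectors $x\otimes u+Rx\otimes u'$.

On these vectors the form $P'\otimes S_0$ vanishes term by term. The forms $I\otimes S_j$ vanish because $x\perp Rx$ and $u^TS_ju+u'^TS_ju'=0$. This gives an isotropic space of dimension $r/8$.

*Construction for $s\ge2$, $4\mid N$ and $n\ge16q$.* Let $B(\tau)$ be multiplication by the quaternion $\tau_0+\tau_1\mathbf i+\tau_2\mathbf j$. Put

$$G=\tau_0\mathbf 1\mathbf 1^T+\operatorname{diag}(\tau_1+j\tau_2)_{j=1}^q,\qquad M=\begin{bmatrix}I_4\otimes G&B^T\otimes I_q\\B\otimes I_q&0\end{bmatrix}\oplus P,$$

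where $P$ is a Clifford system of order $N-8q$ in three variables. Use the first $q$ coordinates of the zero block as multipliers, and all other coordinates as variables. Let $e=-My_0$, where $y_0$ equals $1$ at the inequality multipliers and $0$ elsewhere.

On $S^2$ the matrix $M$ is nonsingular. Let the subscript $J$ select the inequality multipliers. Then

$$H:=-(M^{-1})_{JJ}=G_{JJ},\qquad h:=-(M^{-1}e)_J=\mathbf 1.$$

For any problem with $M$ nonsingular, LICQ holds, and a g.c. point with slack $z=-g(x)$ has inequality multipliers $h+Hz$. Suppose that the point is degenerate, with inactive set $F$. Then $F\ne\emptyset$, $z_F>0$ and $H_{FF}z_F+h_F=0$. By Jacobi's identity for complementary minors, $H_{FF}$ is singular. Hence $[H_{FF}\ h_F]$ has positive corank and annihilates a nonnegative unit vector.

This condition is closed, and our family violates it everywhere on $S^2_+$. Indeed, a left null vector $v$ satisfies $\mathbf 1^Tv=0$. If $(\tau_1,\tau_2)\ne0$, it therefore has at most one nonzero entry, and so vanishes. At $\tau=(1,0,0)$, all entries of $[H_{FF}\ h_F]$ are positive. Thus $\kappa\ge2$. □

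We turn to higher corank. The construction uses three facts from homotopy theory.

**(F4)** (Goodwillie tower [3,12].) There are reduced homotopy functors $P_\ell$ on spectra and natural maps

$$\Sigma^\infty\Omega^\infty E\to P_\ell E\to\dots\to P_1E=E$$

whose composite is evaluation. The fibre of $P_rE\to P_{r-1}E$ is $(E^{\wedge r})_{h\Sigma_r}$. If $E$ has homotopy only in degrees $\ge d\ge1$, the fibre of the first map has homotopy only in degrees $\ge(\ell+1)d$.

**(F5)** (Segal [19].) Let $H$ be the hyperplane bundle on $\mathbb CP^\infty$. Every reduced K-class on a finite connected complex is the pullback of $H-1$ under a stable map.

**(F6)** (May [17], [18, chapter VIII].) For a connected based complex $Y$, the space $\Omega^\mu\Sigma^\mu Y$ is weakly equivalent to the space of configurations of little $\mu$-cubes labelled in $Y$. Cubes labelled by the base point are discarded.

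The infinite loop structure of K-theory is given by direct sum. Explicitly, let $y\in\widetilde K(Y)$ be represented by a Fredholm family $T$ with $T(*)=I$. The class that $y$ induces on $\Omega^\mu\Sigma^\mu Y$ by stable evaluation is then represented by

$$I+\sum_p\Pi_p\otimes(T(y_p)-I).\tag{6}$$

Here $y_p$ is the label of the cube $p$, and $\Pi_p$ is the rank one projection in $L^2(\mathbb R^\mu)$ onto its characteristic function.

**Lemma 5.3.** Fix an integer $\gamma\ge0$ and $\epsilon>0$. There are a constant $C$ and a function $r_0$ with the following property. If $k\ge1$, $r\ge r_0(k)$ and

$$\nu(r)\ge\Big(\frac1{2\gamma+2}+\epsilon\Big)k+C,$$

then some real-linear family of complex $(r,r)$-matrices has corank at most $\gamma$ on $S^k$.

*Proof.* We represent $r\xi$ by a Fredholm family that is locally a sum of at most $\gamma$ singular pieces, each of corank at most one. Then we linearize this family.

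Put $X=\mathbb RP^k$ and $W_p=(\mathbb CP^\infty)^{\wedge p}$. Let $\omega_p=\prod_{i=1}^p(H_i-1)\in\widetilde K(W_p)$, and let $\beta\in\widetilde K(S^2)$ be the Bott class. The diagonal of the classifying map of $L_{\mathbb C}$ is a map $f_p:X\to W_p$ with $f_p^*\omega_p=\xi^p$. Fix an integer $\ell\ge1/\epsilon$, and put

$$i=\lceil k/(2\ell)\rceil+2,\qquad j=\lceil k/(2\gamma+2)\rceil.$$

*Step 1. There is an integer $z_\ell\ne0$, depending only on $\ell$, and a stable map $X\to S^2\wedge\mathbb CP^\infty$ that pulls $\beta\omega_1$ back to $z_\ell\xi^i$.*

By (F4), the fibre of $P_\ell(S^{-2})\to S^{-2}$ has rational homotopy only in degrees $-4,-6,\dots,-2\ell$. Its group $\pi_{-3}$ is therefore torsion. So a nonzero multiple $z_\ell$ of the identity of $S^{-2}$ lifts to $P_\ell(S^{-2})$.

Put $E=W_i\wedge S^{-2}$. Smash this lift with $W_i$ and apply the assembly map $W_i\wedge P_\ell(S^{-2})\to P_\ell E$. This lifts $z_\ell\,\mathrm{id}_E$ to $P_\ell E$.

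The cells of $E$ have dimension at least $2i-2$, and $k<(\ell+1)(2i-2)$. By (F4), the stable map $z_\ell f_i$ therefore factors as

$$X\to S^2\wedge\Omega^\infty E\to W_i.$$

We may replace $\Omega^\infty E$ by a finite connected complex. By Bott periodicity, the pullback of $\omega_i$ to the middle space is $\beta$ times a reduced class on this complex. Applying (F5) to that class gives the required map.

*Step 2. A highly connected target.* Smash the map of step 1 with $f_j$, compose with the diagonal of $X$, and multiply by an integer $z$. We obtain a stable map

$$X\to Y:=S^2\wedge W_{j+1}.$$

It pulls $y=\beta\omega_{j+1}$ back to $zz_\ell(-2)^{i+j-1}\xi$. The order of $\xi$ is a power of two. So a suitable $z$ makes this class equal to $r\xi$ whenever

$$\nu(r)\ge\nu(z_\ell)+i+j-1.\tag{7}$$

Our hypothesis implies (7) for suitable $C$. From now on we replace $\mathbb CP^\infty$ by a sufficiently large finite projective space.

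*Step 3. The class $y$ has a based Fredholm representative with kernels of dimension at most one.* This step adapts the use of reflections in Toda [20].

Let $U$ be the Cartesian product of the $j+1$ projective spaces. Let $\lambda$ be a line bundle on $U$, given by rank one projections $\Pi$. The operators $I+(\zeta-1)\Pi$, $|\zeta|\le1$, have kernels of dimension at most one and are invertible for $|\zeta|=1$. By Kuiper's theorem, the boundary values can be joined to $I$ through invertible operators on Hilbert space. This represents $\pm\beta\lambda$ on $S^2\wedge U_+$.

Concatenation and reversal in a suspension coordinate preserve the bound on the kernels. So we obtain $\beta$ times any integer combination of line bundles, in particular $\beta\prod(H_i-1)$. By the standard splitting of a suspended product, the collapse $S^2\wedge U_+\to Y$ has a right homotopy inverse. Composing with it proves the claim.

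*Step 4. Reduction to $\gamma$ summands.* By (F6), the stable map of step 2 is represented by a map from $X$ to labelled configurations. Apart from the base point, the cells of $Y$ have dimension at least $2j+4$. Hence the inclusion of the configurations with at most $\gamma$ cubes is $((\gamma+1)(2j+4)-1)$-connected.

As $k<(\gamma+1)(2j+4)$, we can deform the map into this subspace. The projections $\Pi_p$ are mutually orthogonal. So (6) gives a Fredholm family $\widehat T$ on $X$ with index $r\xi$ and kernels of dimension at most $\gamma$.

*Step 5. Passage to matrices.* Fix a Clifford system $P$ in $k+1$ variables, of order $R$. It trivializes $RL_{\mathbb C}$. Choose a finite-dimensional space $V$ transversal to the images of all the operators $\widehat T$. Then $\widehat T:\widehat T^{-1}V\to V$ is a bundle map with the same kernels, and $[\widehat T^{-1}V]-[V]=r\xi$.

Stably isomorphic bundles of large rank are isomorphic. After adding the identity of a trivial bundle, we thus have a map $r'L_{\mathbb C}\to\mathbb C^{r'}$, for some large $r'\equiv r\pmod R$. This is an odd continuous family $F(\tau)$ of $(r',r')$-matrices on $S^k$, of corank at most $\gamma$.

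*Step 6. Linearization.* The bound on the corank is an open condition. By approximation, and multiplication of terms by powers of $|\tau|^2$, we may take $F$ to be a homogeneous polynomial of odd degree $2d+1$. Write $F=F_{2d}\cdots F_0$ with linear rectangular factors; one can take $F_p=\tau\otimes I$ for $p<2d$.

Fix a unit vector $u\in\mathbb R^R$. Consider the following equations in $x,y_1,\dots,y_{2d}$, where $y_0=x\otimes u$:

$$(I\otimes P)y_{p+1}=(F_p\otimes I)y_p\quad(0\le p<2d),\qquad(F_{2d}\otimes u^T)y_{2d}=0.$$

This is a square system, linear in $\tau$, whose order is congruent to $r$ modulo $R$. On $S^k$ we have $P^2=I$, so $y_{2d}=(F_{2d-1}\cdots F_0x)\otimes u$. Hence the kernel of the system is isomorphic to $\ker F(\tau)$.

Adding copies of $P$ gives all larger orders in the same residue class. There are only finitely many classes modulo $R$, so $r_0(k)$ exists. □

The matching upper bound is an integrality argument in the spirit of Atiyah and Hirzebruch [5].

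**Lemma 5.4.** Let $1\le b\le h$. Let $\Phi$ be a linear family of real symmetric $(2h,2h)$-matrices with corank less than $2b$ on $S^k$. Then

$$\lfloor k/2\rfloor<b(b+2)+\nu(\delta(h,b)).$$

*Proof.* Let $U=(\mathbb CP^{2h-1})^b$, with hyperplane bundles $H_j$. Define $\iota:X\hookrightarrow U$ by

$$z_i^Tz_j=0\quad(i\le j),\qquad\bar z_i^Tz_j=0\quad(i<j).$$

For unit vectors $z_j$, these equations say that the real and imaginary parts of the vectors $\sqrt2z_j$ are orthonormal. They are therefore transversal. Up to a unit, the Gysin map satisfies

$$\iota_!1=\prod_j(1-H_j^2)\prod_{i<j}(1-H_iH_j)(1-H_i^{-1}H_j).$$

On $X$ put

$$\mathcal E=\bigoplus_jH_j\otimes\langle z_1,\bar z_1,\dots,z_{j-1},\bar z_{j-1}\rangle^\perp.$$

The projections of the vectors $\Phi(\tau)z_j$ define a section of $\mathcal E\otimes L_{\mathbb C}$ on $X\times\mathbb RP^k$. At a zero, symmetry and induction give $\Phi z_j=\Phi\bar z_j=0$ for all $j$, which is excluded. So the Koszul complex of this section is exact, and $\Lambda^{\rm ev}\mathcal E=\Lambda^{\rm odd}\mathcal E\otimes L_{\mathbb C}$ in K-theory.

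Push this equation forward to $K(U)\otimes K(\mathbb RP^k)$. By (F2), the classes $\iota_!\Lambda^{\rm ev}\mathcal E$ and $\iota_!\Lambda^{\rm odd}\mathcal E$ are equal and divisible by $2^{\lfloor k/2\rfloor}$. Their sum $\alpha$ is thus divisible by $2^{\lfloor k/2\rfloor+1}$.

To compute $\alpha$, note that

$$\Lambda^*\mathcal E\cdot\prod_{i<j}(1+H_iH_j)(1+H_i^{-1}H_j)=\prod_j(1+H_j)^{2h}.$$

Put $v_j=H_j+H_j^{-1}-2$. Up to a unit of $K(U)$, we obtain in $K(U)\otimes\mathbb Q$

$$\alpha=\prod_j(2H_j-2-v_j)(4+v_j)^h\prod_{i<j}\frac{v_i-v_j}{4+v_i+v_j}.$$

The monomials $\prod v_j^{a_j}H_j^{\epsilon_j}$, with $0\le a_j<h$ and $\epsilon_j\in\{0,1\}$, form a $\mathbb Z$-basis of $K(U)$. Substituting $v_j=4y_j$, we find that the coefficient of $\prod v_j^{h-j}H_j$ is $2^{b(b+2)}$ times

$$[y_1^{h-1}\cdots y_b^{h-b}]\ \prod_j(1+y_j)^h\prod_{i<j}\frac{y_i-y_j}{1+y_i+y_j}.$$

Let $S$ be the tautological bundle on the Grassmannian of $b$-planes in $\mathbb C^h$. The last number equals

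$$\int\frac{c(S^*)^h}{c(\Lambda^2S^*)}=\int c\big(\operatorname{Sym}^2(\mathbb C^h/S)^*\big)^{-1}.$$

This is $\delta(h,b)$, because the projectivized bundle $\operatorname{Sym}^2(\mathbb C^h/S)^*$ maps birationally onto the variety in (F3). Comparing valuations proves the lemma. □

**Proof of theorems 3.2 and 3.3.** The implied constants depend only on $c$, and we may assume $N>c+3$. Among the integers $N-l$ with $|l|\le c+2$, at most one has valuation exceeding $\log_2(2c+4)$. Up to $O(1)$, only this one matters in the sums below.

*Upper bounds.* For even $N$, apply lemma 5.4 with $h=N/2$ and $b=\lceil c/2\rceil$. Formula (3) gives $\nu(\delta(h,b))=u_c(N)+O(1)$, so

$$\Delta_c(N)\le2u_c(N)+O(1).$$

For odd $N$, adding a zero row and column, or deleting a row and column, gives $\Delta_c(N)\le\Delta_{c+1}(N\pm1)$. The coefficient of $\nu(N-l)$ in $u_{c+1}(N\pm1)$ is the positive part of $\lceil(c+1-|l\pm1|)/4\rceil$. The smaller of these two numbers is its coefficient in $u_c(N)$. This proves theorem 3.3(a).

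Now let a family stably avoid defect at least $c$. Lemmas 2.1 and 5.1 give $\operatorname{corank}\overline M<c$ on $S^k$. So both $M$ and $\left[\begin{smallmatrix}M&e\\e^T&0\end{smallmatrix}\right]$ have corank at most $c$. Hence

$$k<\min\{\Delta_{c+1}(N),\Delta_{c+1}(N+1)\}.$$

The same comparison of coefficients gives theorem 3.2(a).

*Lower bounds.* Take the family of lemma 5.3, regarded as a real family $B$ of order $2r$. Then

$$\Phi=\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$$

is symmetric of order $4r$ and has corank at most $4\gamma$ on $S^k$. It has a common isotropic subspace of dimension $2r$.

For theorem 3.3(b), let $l$ index a largest term of $u_c(N)$. Put

$$4r=N-l,\qquad\gamma=\lceil(c-|l|)/4\rceil-1.$$

Then $u_c(N)=(\gamma+1)\nu(r)+O(1)$. Choose $\epsilon$ small in terms of $c$ and $\varepsilon$, and then $C$ and $N_0$ large. The hypotheses of (b) now ensure that $r$ is an integer satisfying those of lemma 5.3. Add $l$ zero rows and columns to $\Phi$ if $l\ge0$, and delete $|l|$ rows and columns otherwise. The result has order $N$ and corank at most $4\gamma+|l|<c$.

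For theorem 3.2(b), the dominant factor in $w_c(N)$ is $N-l$ or $N+1+l$, with $0\le l<c$. Call this factor $4r$, and put $\gamma=\lceil(c-l)/4\rceil-1$. Lemma 5.3 applies as before.

In the first case take $M=\Phi\oplus0_l$ and $e=0$. In the second, let $\overline M$ be the upper left $(N,N+1)$-block of $\Phi$. In both cases we first choose the basis so that its vectors numbered $n+1,\dots,N$ span an isotropic space. This is possible because $m<N/2$. Then

$$\operatorname{corank}\overline M\le4\gamma+l<c$$

on $S^k$, and lemma 2.1 completes the proof. □
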